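# Fading Broadcast Channels with Random Arrivals and Decoding Deadlines: The Exact Outage Probability for Two Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter serves two receivers over a scalar block-fading Gaussian channel without output feedback. Private and common messages arrive at random and announce their deadlines on arrival. All terminals learn the fading and the arrivals causally. For every finite horizon and every joint law of fading and traffic with finitely many outcomes, we determine the least probability that some deadline is missed, in the limit of long blocks. It is the value of an explicit stochastic control problem, whose constraints are those of single-server deadline scheduling with one added interference term. For blocks of length proportional to $n$, achievability and converse agree to within $O(\sqrt n)$ nats per message. In the optimal scheme, the receiver that is momentarily stronger also decodes data meant for the other one, and uses it in later blocks. Coding block by block is strictly suboptimal in general. For private messages it loses at most a factor of two in rate, and this factor is sharp. When a delay-tolerant user shares the channel with an urgent user at prescribed powers, we obtain the outage probability in closed form.

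**Index Terms**—Broadcast channels, heterogeneous arrival and decoding deadlines, causal state information, mixed-delay traffic, strong converse.

## I. Introduction

In low-latency networks, a packet often arrives while an earlier one is still being sent. Nikbakht, Egan, Gorce and Poor [1] formulated this problem for a Gaussian broadcast channel (BC). Two messages have overlapping transmission windows, the encoder cannot use a message before it arrives, and the noise levels may change from one part of a window to the next. They proposed a scheme based on Marton's coding and derived achievable rates, but no converse.

The question behind their model is how to transmit when packets keep arriving, each with its own deadline, over a channel that keeps changing. The usual answer separates scheduling from coding: in each fading block, a scheduler picks a rate pair from the capacity region of that block. A general code can do much more. It can spread codewords across blocks, prepare a receiver for a message that does not exist yet, or mix messages as a hedge against an unknown future.

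We solve this problem for two receivers and long blocks. It reduces exactly to a scheduling problem, but not to the usual one.

### A. Related Work

*1) Heterogeneous Arrival Times:* Achievable finite-blocklength rates for overlapping windows were given in [2] for one receiver and in [1] for two. The arrival times there are fixed in advance. For a single window and a static channel, Tan [3] recently found the second-order region along the curved boundary of the capacity region.

*2) Heterogeneous Decoding Deadlines:* Shulman and Feder [4] solved the case of one common message with a different deadline at each receiver. Langberg and Effros [5] gave an inner bound for general networks, in which a node may decode unrequested data for later use as side information. Inner and outer bounds for Gaussian BCs with two blocklengths appear in [6], [7]. In these works all messages are present from the start.

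*3) Fading and Scheduling:* Bergmans [8] proved the converse for the static Gaussian BC, and El Gamal [9] solved the product of two oppositely ordered BCs. For private messages without timing constraints, a separate superposition code for each fading state is optimal [10]. State-by-state coding also underlies the minimum-rate region of [11] and the broadcast schedulers of [12]. Deadlines with causal state information were studied for one receiver in [13]. For linear policies on multi-antenna BCs, [14] shows that allocating uncoded symbols suffices to meet deadlines.

*4) Tools:* Our scheme uses the fact that one codeword can serve receivers with different side information [15], [16], also called piggyback coding [17]. It also uses Horn's condition for deadline scheduling [18]. The converse uses the entropy power inequality as in [8], and Frank's separation theorem for set functions [19]. For non-vanishing error probability we combine the Poincaré argument of Fong and Tan [20] with conditioning on correct decoding, as in [21].

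### B. Main Contributions

- We determine the asymptotically least probability that some deadline is missed (Theorem 1). The fading and traffic may follow any law with finitely many outcomes, provided that they are revealed causally to all terminals and that deadlines are known on arrival. The stronger receiver may change from block to block.
- The converse turns an arbitrary code into a causal scheduling policy. Bounding each realization separately would not suffice, since it would let the scheduler see the future.
- For one delay-tolerant and one urgent user at prescribed powers, we give a closed form (Theorem 2). Under stationary ergodic finite-state fading, the best throughput has the form $\min\{\mathbb E\alpha,\mathbb E\beta\}$. Block-by-block coding achieves only $\mathbb E\min\{\alpha,\beta\}$.
- We obtain the capacity region and a strong converse for the setting of [1] (Corollary 2). We also find the worst-case loss of block-by-block coding for private messages (Proposition 1).

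### C. Organization

Section II gives the model and Section III the coding scheme. Section IV states the main theorem, and Section V derives its consequences. Section VI concludes. The main theorem is proved in the appendices.

### D. Notation

Logarithms are natural. We write $\mathsf C(x)=\frac12\log(1+x)$, $x^+=\max\{x,0\}$ and $[s:d]=\{s,\dots,d\}$. For a vector $r$ indexed by messages, $r(\mathcal S)=\sum_{m\in\mathcal S}r_m$. Similarly, $W_{\mathcal S}=(W_m)_{m\in\mathcal S}$.

## II. Problem Setup

Time is divided into $T$ blocks. Block $t$ has $n\tau_t$ channel uses, where the $\tau_t$ are fixed positive rationals and $n$ is such that every $n\tau_t$ is an integer.

Fading and traffic are described by a finite rooted tree whose leaves have depth $T$. A *scenario* is a path $\omega=(v_1,\dots,v_T)$ from a child of the root to a leaf. Let $\Omega$ be the set of scenarios. Scenario $\omega$ occurs with probability $p(\omega)>0$, independently of the message contents and the noise. All terminals learn $v_t$ at the start of block $t$. We write $v^-$ for the parent of $v$. In formulas concerning a node $v$, the letter $t$ denotes its depth.

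At node $v$, receiver Rx $i$ observes
$$\mathbf Y_{i,v}=\sqrt{g_{i,v}}\,\mathbf X_v+\mathbf Z_{i,v},\qquad i=1,2,$$
where $g_{i,v}\ge0$ and the noise samples are independent standard Gaussians.

There is a finite set $\mathcal M$ of potential messages. The contents $W_m$ are independent, and $W_m$ is uniform on $[1:M_m]$. Message $m$ is attached to a node $a_m$, and it arrives if and when the scenario reaches that node. It has a deadline $d_{m,i}$ at each receiver, lying between the depth of $a_m$ and $T+1$. The value $T+1$ means that Rx $i$ does not request the message. At least one receiver requests it. Define
$$\mathcal D_i(d)=\{m:d_{m,i}\le d\}.$$
Message $m$ is *open* at $v$ if it has arrived at or before $v$ and $t\le\min_i d_{m,i}$.

A *code* chooses $\mathbf X_v$ as a function of the messages that have arrived at or before $v$. For all contents and every scenario, it must satisfy
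$$\left(\frac{\|\mathbf X_{v_t}\|^2}{n\tau_t}\right)_{t=1}^T\in\mathcal P_\omega .$$
Here $\mathcal P_\omega\subset\mathbb R_+^T$ is nonempty, compact, convex and closed under decreasing coordinates. This covers both per-block and total power constraints.

Rx $i$ estimates a requested message $m$ from its own outputs and the nodes revealed up to block $d_{m,i}$. The code *succeeds* if all estimates of all messages that arrive are correct.

**Definition 1.** For $R=(R_m)\ge0$, the *outage probability* $\epsilon^*(R)$ is the infimum of $\liminf_n\mathbb P[\text{failure}]$ over all code sequences with $\liminf_n\frac1n\log M_m\ge R_m$ for every $m$. The *capacity region* is $\{R:\epsilon^*(R)=0\}$.

The tree can describe finite-state Markov fading, random packet sizes and deadlines, and forecasts. A tree with a single path describes conditions known in advance.

## III. Random Coding Scheme

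At each node, call the receiver with the larger gain *strong* and the other one *weak*, breaking ties arbitrarily. Let $\gamma_{i,v}=g_{i,v}/\max\{g_{1,v},g_{2,v}\}$, with $0/0=1$. For $x\ge0$ define
$$\Psi_{i,v}(x)=\frac{\tau_t}{2}\log\left(1-\gamma_{i,v}+\gamma_{i,v}e^{2x/\tau_t}\right).\tag{1}$$
This is the capacity that Rx $i$ loses to a Gaussian signal carrying $x$ to the strong receiver. The function is convex, vanishes at zero, and has slope in $[\gamma_{i,v},1]$. For the strong receiver, $\Psi_{i,v}(x)=x$.

A *policy* assigns to each node a power $P_v$ and amounts $r_v=(r_{m,v})_{m\in\mathcal M}\ge0$. We require $r_{m,v}=0$ unless $m$ is open at $v$, and $(P_{v_t})_t\in\mathcal P_\omega$ for every $\omega$. A policy is causal because its decisions depend only on the current node. Put
$$C_{i,v}=\tau_t\mathsf C(g_{i,v}P_v),\qquad C_v^{\max}=\max_i C_{i,v},$$
so that $\Psi_{i,v}(C_v^{\max})=C_{i,v}$. The *load* on Rx $i$ for deadline $d$ is
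$$L_{i,v}(d)=r_v(\mathcal D_i(d))+\Psi_{i,v}\big(r_v(\mathcal M\setminus\mathcal D_i(d))\big).\tag{2}$$

**Definition 2.** A policy *serves* the scenario $\omega$ at rate $R$ if
$$\sum_{t=1}^T r_{m,v_t}\ge R_m\quad\text{for every } m \text{ that arrives on }\omega,\tag{3}$$
$$\sum_{t=s}^d L_{i,v_t}(d)\le\sum_{t=s}^d C_{i,v_t}\quad\text{for } i=1,2 \text{ and } 1\le s\le d\le T.\tag{4}$$

We now build a code from a policy. For the strong receiver and $s=d=t$, condition (4) reads
$$r_v(\mathcal M)\le C_v^{\max}.\tag{5}$$
No served scenario visits a node that violates (5), so we reset $r_v=0$ at such nodes.

We treat data as divisible, measured in units of $n$ nats, and pad messages with dummy data when needed. Appendix A handles rounding and back-off.

### A. Encoding

The transmitter keeps one *backlog queue* for each receiver. Consider a node $v$ with weak receiver $i$ and strong receiver $j$.

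*1) Layers of fresh data:* For $d\in[t-1:T+1]$, define $Q_d$ by
$$\tau_t\mathsf C(g_{j,v}Q_d)=r_v(\mathcal M\setminus\mathcal D_i(d)),$$
with $Q_d=0$ if $g_{j,v}=0$. No message in $\mathcal D_i(t-1)$ is open, so the right side equals $r_v(\mathcal M)$ when $d=t-1$. By (5),
$$P_v\ge Q_{t-1}\ge\dots\ge Q_{T+1}=0.$$
Layer $d\in[t:T+1]$ has power $Q_{d-1}-Q_d$. It is assigned the next $r_{m,v}$ units of every open message with $d_{m,i}=d$. Each layer is thus filled at the rate of the strong receiver.

*2) Backlog:* Given the layers above it, layer $d$ conveys to the weak receiver only
$$\kappa_v(d)=\tau_t\mathsf C(g_{i,v}Q_{d-1})-\tau_t\mathsf C(g_{i,v}Q_d)$$
units. For $d\le T$, we mark $\kappa_v(d)$ units of the layer as *direct*. A copy of the remaining $b_{i,v}(d)\ge0$ units joins the queue of Rx $i$ with label $d$. Set $b_{j,v}(d)=0$.

*3) Catch-up layer:* A top layer, denoted $*$, has power $P_v-Q_{t-1}$. For each $k=1,2$, it removes and carries up to
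$$q_{k,v}=C_{k,v}-\tau_t\mathsf C(g_{k,v}Q_{t-1})$$
units from the queue of Rx $k$, smallest label first. Both queues use the same power at the same time. Fresh data that enters layer $*$ in the current block is deleted from its original layer.

*4) Codebooks:* The layers are ordered $*,t,\dots,T+1$ from top to bottom. For each node, each layer, and each value of the contents of that layer and those above it, we draw an independent i.i.d. Gaussian codeword with the power of the layer. The input is the sum of the selected codewords.

### B. Decoding

Three steps take place at the end of block $t$. They maintain the property that each receiver knows all data sent in the blocks where it was strong.

1. *The weak receiver $i$ decodes layer $*$*, treating the other layers as noise. The data from the queue of Rx $j$ originated in blocks where Rx $i$ was strong, so Rx $i$ knows it. At most $q_{i,v}$ units are unknown.

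2. *The strong receiver $j$ decodes all layers jointly.* It already knows the data that entered the queue of Rx $i$ in earlier blocks. Hence at most $q_{j,v}+r_v(\mathcal M)=C_{j,v}$ units are unknown in total. At most $\tau_t\mathsf C(g_{j,v}Q_{d-1})$ units lie in layers $d,\dots,T+1$.

3. *Each receiver returns to every block $s\le t$ in which it was weak, and decodes layer $t$ of that block.* It subtracts the layers above, which it has already decoded, and treats those below as noise. If its backlog with label $t$ has been delivered, only the $\kappa_{v_s}(t)$ direct units are unknown.

Data of message $m$ therefore reaches a requesting receiver $k$ at once if that receiver is strong, and by block $d_{m,k}$ otherwise.

## IV. Main Results

Let
$$p^*(R)=\max_{\text{policies}}\ \mathbb P[\text{the policy serves }\omega\text{ at rate }R].\tag{6}$$

**Theorem 1.** *In the model of Section II,*
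$$\epsilon^*(R)=1-p^*(R)\qquad\text{for every }R.\tag{7}$$
*More precisely, fix $\delta\in(0,1)$.*

*(a) For every $R$ there is a constant $c$ such that, for all large $n$, some code has $\log M_m\ge nR_m-c\sqrt n$ for all $m$ and succeeds with probability at least $p^*(R)-\delta$.*

*(b) There is a constant $c$, depending only on the model and $\delta$, such that every code succeeds with probability at most $p^*(\hat R)+\delta$, where $\hat R_m=(\log M_m-c\sqrt n)^+/n$.*

*Proof:* Parts (a) and (b) are proved in Appendices A and B. To deduce (7), fix $\Omega'\subseteq\Omega$ and consider the rates at which some policy serves all of $\Omega'$. We may take $r_v=0$ off these scenarios, and (5) bounds $r_v$ on them. By compactness, this set of rates is closed.

There are finitely many sets $\Omega'$, so $p^*$ is upper semicontinuous. It is also nonincreasing. Letting $n\to\infty$ and then $\delta\to0$ in (a) and (b) gives (7). ∎

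**Corollary 1.** *The capacity region is the set of $R$ for which some policy satisfies (3) and (4) on every scenario. These constraints are jointly convex in $(R,r,P)$. If there is only one scenario, then $\epsilon^*(R)=1$ outside the capacity region.*

**Remark 1.** Coding gives no hedge against the future beyond (6). Take two unit blocks with unit power, and one private message of rate $\mathsf C(1)$ per receiver. Both arrive in block 1 and are due in block 2. Let the gains be $(1,1)$, followed by $(1,0)$ or $(0,1)$ with equal probability. A transmitter that knew the scenario could always succeed. A policy must spend all of block 1 on the receiver that will disappear, so $\epsilon^*=1/2$. No mixture of the two messages does better.

## V. Discussion on the Main Results and Related Works

In this section all messages are private. A policy is *block-by-block* if, at every node, the total amounts $x_1,x_2$ for the two receivers satisfy
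$$x_1+\Psi_{1,v}(x_2)\le C_{1,v},\qquad x_2+\Psi_{2,v}(x_1)\le C_{2,v}.\tag{8}$$
This is the capacity region of the block taken alone [8]. Let $p_{\rm sep}(R)$ be the largest probability of (3) over such policies.

### A. Mixed-Delay Traffic

Suppose that each node has its own prescribed power limit $P_v$. Rx 1 has one message of rate $R$, which arrives in block 1 and is due in block $T$. At each node $v$, an urgent message of rate $\rho_v\in[0,C_{2,v}]$ arrives for Rx 2 and is due in the same block. Define
$$\alpha_v=\max\{x\ge0:\ \rho_v+\Psi_{2,v}(x)\le C_{2,v},\ \ \rho_v+x\le C_v^{\max}\},\tag{9}$$
$$\beta_v=C_{1,v}-\Psi_{1,v}(\rho_v)\ \ge0.\tag{10}$$
Thus $\alpha_v$ limits the fresh data for Rx 1 that can accompany the urgent message, while $\beta_v$ limits what Rx 1 can absorb.

**Theorem 2.** *For this traffic,*
$$\epsilon^*(R)=\mathbb P\left[R>\min_{1\le s\le T+1}\Big(\sum_{t<s}\alpha_{v_t}+\sum_{t\ge s}\beta_{v_t}\Big)\right].\tag{11}$$
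*Block-by-block coding gives instead*
$$1-p_{\rm sep}(R)=\mathbb P\Big[R>\sum_t\min\{\alpha_{v_t},\beta_{v_t}\}\Big].\tag{12}$$

*Proof:* We may assume that the policy uses full power and sends exactly $\rho_v$ for Rx 2. Let $x_t$ be the amount sent for Rx 1 in block $t$.

Condition (5) and the conditions (4) for Rx 2 together say that $x_t\le\alpha_{v_t}$ for all $t$. The conditions for Rx 1 with $d<T$ follow from (5). Those with $d=T$ say that $\sum_{t\ge s}x_t\le\sum_{t\ge s}\beta_{v_t}$ for every $s$. Hence, on a served scenario, $R$ is at most the minimum in (11).

Conversely, send $\alpha_{v_t}$ in each block until the message is exhausted. This policy is causal. If $R$ is at most the minimum, the term $s=T+1$ shows that the whole message is sent. Moreover,
$$\sum_{t\ge s}x_t=\Big(R-\sum_{t<s}\alpha_{v_t}\Big)^+\le\sum_{t\ge s}\beta_{v_t}.$$
Theorem 1 now gives (11). Finally, (8) is equivalent to $x_t\le\min\{\alpha_{v_t},\beta_{v_t}\}$, which gives (12). ∎

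Now let $\tau_t=1$, and let the gains, powers and urgent rates form a stationary ergodic process with finitely many values. Let $T\to\infty$ after $n\to\infty$. By the ergodic theorem, the partial sums in (11) differ from their means by $o(T)$ almost surely, uniformly in $s$. The outage probability therefore tends to zero or one according as $R/T$ is held below or above a threshold. That threshold is
$$\min\{\mathbb E\alpha,\mathbb E\beta\}\ \text{ for optimal codes},\qquad \mathbb E\min\{\alpha,\beta\}\ \text{ for block-by-block codes}.\tag{13}$$

By (1), $\alpha_v>\beta_v$ exactly when $g_{2,v}>g_{1,v}$ and $\rho_v<C_{2,v}$. Likewise, $\alpha_v<\beta_v$ exactly when $g_{1,v}>g_{2,v}$ and $\rho_v>0$. The gain in (13) is strict whenever both kinds of state occur. In the first kind, Rx 2 stores data meant for Rx 1. In the second, that data shares the codeword of Rx 2 at no cost to Rx 2.

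For example, take unit power, $\rho_v=\mathsf C(1)$, and gains $(1,G)$ or $(G,1)$ with equal probability, where $G>1$. The two thresholds are $\frac14\log\frac{1+G}{2}$ and $\frac14\log\frac{2G}{1+G}$. In bits per channel use:

| $G$ | Optimal | Block by block |
|---|---|---|
| 10 dB | 0.615 | 0.216 |
| 20 dB | 1.415 | 0.246 |

Their ratio is unbounded as $G\to\infty$.

### B. Two Overlapping Windows

The setting of [1] has one scenario and three blocks. Message 1 arrives in block 1 and is due at Rx 1 in block 2. Message 2 arrives in block 2 and is due at Rx 2 in block 3. We index nodes by their block.

**Corollary 2.** *The capacity region is the union, over admissible powers, of the pairs satisfying*
$$R_2\le C_{2,2}+C_{2,3},\qquad R_1\le C_{1,1}+\min\big\{\beta_2,\ \alpha_2+(C_{2,1}-C_{1,1})^+\big\}.\tag{14}$$
*Here $\alpha_2,\beta_2$ are given by (9) and (10) with $\rho_2=(R_2-C_{2,3})^+$. No pair outside this region is achievable with individual error probabilities satisfying $\epsilon_1+\epsilon_2<1$.*

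*Proof:* For Rx 2, condition (4) with $(s,d)=(3,3)$, together with (3), gives $r_{2,2}\ge\rho_2$. The choices $(2,2)$ and $(2,3)$ give $\rho_2+\Psi_{2,2}(r_{1,2})\le C_{2,2}$. Using (5), we obtain $r_{1,2}\le\alpha_2$ and $r_{1,1}\le C_1^{\max}$. For Rx 1, the choice $(1,2)$ gives $R_1\le C_{1,1}+\beta_2$. This proves that (14) is necessary.

For achievability, apply Theorem 2 to the first two blocks with $\rho_1=0$, so that $\alpha_1=C_1^{\max}$ and $\beta_1=C_{1,1}$. Send the rest of message 2 in block 3. The last claim follows from Corollary 1 and the union bound. ∎

In [1], Rx 2 does not use the first block, which corresponds to $g_{2,1}=0$. By (14), a superposition code confined to the overlap then achieves capacity. If Rx 2 does listen, any advantage it has in that block can raise $R_1$, although its own message has not yet arrived.

### C. Block-by-Block Coding and Time Sharing

**Proposition 1.** *For private messages, $p_{\rm sep}(R/2)\ge p^*(R)$ in every instance of the model. The constant $2$ cannot be reduced.*

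*Proof:* Keep the powers of an optimal policy, and give each receiver half of every block. Each receiver's messages are sent earliest deadline first.

On a scenario served by the optimal policy, (3) and (4) bound the total rate of the messages for Rx $i$ that arrive and are due within $[s:d]$ by $\sum_{t=s}^dC_{i,v_t}$. Lemma 1 in Appendix A then shows that time sharing meets all deadlines at rate $R/2$.

For sharpness, take two unit blocks with unit power and gains $(0,1)$ and $(\theta,\theta^2)$, where $0<\theta<1$. Theorem 2 with $\rho_1=0$ and $\rho_2=R_2=\mathsf C(\theta^2)$ gives $R_1=\mathsf C(\theta)-\mathsf C(\theta^2)$. Thus $R_1/\theta+R_2/\theta^2\to1$ as $\theta\to0$.

Block-by-block coding can use only the second block. For some $Q\in[0,1]$, it has $R_1\le\theta Q/2$ and $R_2\le\theta^2(1-Q)/2$. Hence $R_1/\theta+R_2/\theta^2\le1/2$. ∎

## VI. Conclusions

For two receivers and long blocks, the problem of meeting random deadlines over a finite-state fading Gaussian BC is exactly the control problem (6). An optimal transmitter needs Gaussian layers ordered by deadline and one backlog queue per receiver.

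Our error criterion is the probability that any deadline is missed. We have not determined the tradeoff among per-message outage probabilities or the coefficient of the $\sqrt n$ term. Multiple antennas and more than two receivers are also outside the theorem.

## Appendix A: Proof of Theorem 1(a)

**Lemma 1** (Horn [18]). *Suppose that divisible work released in block $t$ has labels at least $t$, and that a server can process $q_t$ units in block $t$. Assume that, for all $s\le d$, the work released in $[s:d]$ with label at most $d$ totals at most $\sum_{t=s}^dq_t$. Then serving the smallest label first completes all work with label $d$ by the end of block $d$.*

*Proof:* Suppose that this fails for $d$. Take the smallest $s$ such that work with label at most $d$ is pending at the end of every block in $[s:d]$. None was pending before block $s$. The server devoted all its capacity in $[s:d]$ to such work and did not finish it, contrary to the assumption. ∎

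Fix a policy attaining $p^*(R)$. The definitions in Section III give, for both receivers and $t\le d\le T$,
$$L_{k,v}(d)=\tau_t\mathsf C(g_{k,v}Q_{t-1})+\sum_{u=t}^d b_{k,v}(u).\tag{15}$$
For the strong receiver, both sides equal $r_v(\mathcal M)$. For the weak receiver, the left side is
$$\sum_{u=t}^d\big(\kappa_v(u)+b_{k,v}(u)\big)+\tau_t\mathsf C(g_{k,v}Q_d),$$
and the terms $\kappa_v(u)$ telescope.

By (15), condition (4) is equivalent to
$$\sum_{t=s}^d\sum_{u=t}^d b_{k,v_t}(u)\le\sum_{t=s}^d q_{k,v_t}.$$
By Lemma 1, both queues meet all their labels on every served scenario. The bounds on unknown data in Section III-B therefore hold there.

*Back-off.* Let $A$ be a large constant, and put $\xi=A/\sqrt n$ and $\zeta=\sqrt{A/n}$. Represent each message by an interval, and place its bits on a grid of spacing $(\log2)/(n(1-\xi))$. Then $\log M_m\ge n(1-\xi)R_m-\log2$.

The scheme cuts the data into a number of half-open intervals that does not depend on $n$. Any amount $x$ that it handles therefore holds at most $n(1-\xi)x+O(1)$ nats, and none if $x=0$.

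Multiply all layer powers by $1-\zeta$. If an input has energy above $n\tau_tP_v$, send zero instead. This enforces the power constraint and, by Chebyshev's inequality, occurs with probability $O(1/A)$. By considering the first error, we may analyze each decoding step without this truncation and with correct earlier decisions.

*Decoding errors.* Associate an information density $\imath_\ell$ with each layer $\ell$ decoded in a step, conditioned on the layers above $\ell$.

- In steps 1 and 3, it is the density between the codeword of layer $\ell$ and the output.
- In step 2, it is the density between the sum of the codewords from $\ell$ downward and the output.

In each case, $\imath_\ell$ is a sum of i.i.d. terms, with mean $n(I_\ell-O(\zeta))$ and variance $O(n)$. Here $I_\ell$ is precisely the corresponding bound on unknown data in Section III-B.

The decoder selects the unique candidate that is consistent with its knowledge and satisfies $\imath_\ell\ge n(1-\xi/2)I_\ell$ for every decoded layer with $I_\ell>0$. For large $A$, the true candidate fails with probability $O(1/A^2)$, again by Chebyshev's inequality.

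Consider a wrong candidate that first differs from the truth in layer $\ell$. Its codewords from $\ell$ downward are independent of the output, given the layers above. By Markov's inequality, it passes with probability at most $e^{-n(1-\xi/2)I_\ell}$. There are at most $e^{n(1-\xi)I_\ell+O(1)}$ such candidates, and none if $I_\ell=0$. Their total contribution tends to zero.

The number of steps does not depend on $n$. Averaged over the codebooks, the failure probability on every served scenario is thus $O(1/A)+o(1)$. Choosing $A$ large and then fixing a good codebook proves (a). ∎

## Appendix B: Proof of Theorem 1(b)

We use two lemmas. The first replaces Fano's inequality and is proved in Appendix C.

**Lemma 2.** *Let $W$ take finitely many values, and let $V$ be a function of $W$. Let $\mathbf Y=\mu(W)+\mathbf Z$, where $\mathbf Z$ is an independent standard Gaussian vector and $\|\mu(w)\|\le K$ for all $w$. Suppose that some decoder recovers $V$ from $\mathbf Y$ with probability at least $\eta>0$, given each value of $W$. Then*
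$$H(V|\mathbf Y)\le\log(1/\eta)+2K/\sqrt\eta.$$

A set function $h$ is *submodular* if $h(\mathcal S)+h(\mathcal S')\ge h(\mathcal S\cup\mathcal S')+h(\mathcal S\cap\mathcal S')$ for all $\mathcal S,\mathcal S'$. It is *supermodular* if $-h$ is submodular.

**Lemma 3** (Frank [19]). *Let $\phi$ be supermodular and $h$ submodular on the subsets of a finite set $\mathcal M$. Suppose that $\phi\le h$ and $\phi(\emptyset)=h(\emptyset)=0$. Then there is $r\in\mathbb R^{\mathcal M}$ with $\phi(\mathcal S)\le r(\mathcal S)\le h(\mathcal S)$ for all $\mathcal S$.*

Fix a code with success probability $p_{\rm c}$. All constants below depend only on the model and $\delta$.

### A. Selecting Scenarios and Message Tuples

Put $\eta=\delta/2$. For a tuple $w$ of message contents, let $\Omega(w)$ be the set of scenarios on which the code succeeds with probability at least $\eta$, given $w$. Then $\mathbb E\,p(\Omega(W))\ge p_{\rm c}-\eta$. Since $p(\Omega(W))\le1$, the event $p(\Omega(W))\ge p_{\rm c}-\delta$ has probability at least $\eta$.

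Hence there is a set $\Omega'$ with $p(\Omega')\ge p_{\rm c}-\delta$ such that $\mathcal A=\{w:\Omega(w)=\Omega'\}$ has probability at least $\eta2^{-|\Omega|}$. We will construct one policy that serves every scenario in $\Omega'$ at rate $\hat R$.

From now on, $W$ is uniform on $\mathcal A$. With $c_0=\log(2^{|\Omega|}/\eta)$, every value of $W_{\mathcal S}$ has probability at most $e^{c_0}/\prod_{m\in\mathcal S}M_m$. Consequently,
$$0\le\sum_{m\in\mathcal S}\log M_m-H(W_{\mathcal S})\le c_0,\qquad I(W_{\mathcal S};W_{\mathcal M\setminus\mathcal S})\le c_0.\tag{16}$$

Let $\mathbf Y_i^v$ collect the outputs of Rx $i$ up to and including node $v$. The received signal has norm $O(\sqrt n)$. Lemma 2 therefore gives
$$H(W_m|\mathbf Y_i^{v_d})\le c_1\sqrt n\tag{17}$$
whenever $\omega\in\Omega'$, message $m$ arrives on $\omega$, and $d_{m,i}\le d\le T$. Set
$$\Delta=\frac{c_0+|\mathcal M|c_1\sqrt n}{n}.$$

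The bound (17) involves one receiver at a time. We may therefore change the joint law of the noises while keeping each receiver's channel. At each node with weak receiver $i$ and strong receiver $j$, let
$$\mathbf Y_{i,v}=\sqrt{\gamma_{i,v}}\,\mathbf Y_{j,v}+\sqrt{1-\gamma_{i,v}}\,\mathbf Z_v',\tag{18}$$
where $\mathbf Z_v'$ is fresh standard Gaussian noise.

Finally, set $P_v=\mathbb E\|\mathbf X_v\|^2/(n\tau_t)$. These powers are admissible because each $\mathcal P_\omega$ is convex.

### B. Information Held Jointly by the Receivers

Let $O_v=(\mathbf Y_{1,v},\mathbf Y_{2,v})$, and let $O^v$ collect these pairs up to and including $v$. At the root, $O^v$ is empty. Define
$$F_v(\mathcal S)=\frac1n\Big(\sum_{m\in\mathcal S}\log M_m-H(W_{\mathcal S}|O^v)\Big),$$
$$f_v(\mathcal S)=F_v(\mathcal S)-F_{v^-}(\mathcal S)=\frac1nI(W_{\mathcal S};O_v|O^{v^-}).$$
Conditional entropy is submodular, so $F_v$ is supermodular. The increment $f_v$ is nonnegative and nondecreasing in $\mathcal S$.

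Let $v$ lie on a scenario in $\Omega'$. Partition $\mathcal M$ into the messages $\mathcal U$ that are open at $v$, the messages $\mathcal E$ that have arrived but are no longer open, and the messages $\mathcal N$ that have not arrived at or before $v$. The chain rule gives
$$nf_v(\mathcal S)\le nf_v(\mathcal S\cap\mathcal U)+H(W_{\mathcal E}|O^{v^-})+I(W_{\mathcal N};O^v,W_{\mathcal M\setminus\mathcal N}).$$
Each message in $\mathcal E$ has a deadline before block $t$, so (17) bounds the second term. Since encoding is causal, the last term equals $I(W_{\mathcal N};W_{\mathcal M\setminus\mathcal N})$, which is at most $c_0$. Hence
$$f_v(\mathcal S)\le f_v(\mathcal S\cap\mathcal U)+\Delta.\tag{19}$$

### C. Constructing a Causal Policy

Set $r_v=0$ at nodes that lie on no scenario of $\Omega'$. At the remaining nodes, we choose $r_v$ from the root downward. Let $x_v$ be the sum of the vectors $r_u$ along the path up to and including $v$. We maintain the invariant
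$$F_v(\mathcal S)\le x_v(\mathcal S)+(t+1)\Delta|\mathcal S|\quad\text{for all }\mathcal S\subseteq\mathcal M.\tag{20}$$
It says that the policy keeps up with the code on every set of messages, whichever set later proves to matter. At the root, it holds by (16).

Suppose that (20) holds at $v^-$, and let $i$ be the weak receiver at $v$. Put $h_m=f_v(\mathcal D_i(d_{m,i}))$ if $m$ is open at $v$, and $h_m=0$ otherwise. Define
$$h(\mathcal S)=\max_{m\in\mathcal S}h_m,\qquad \phi(\mathcal S)=F_v(\mathcal S)-x_{v^-}(\mathcal S)-(t+1)\Delta|\mathcal S|,$$
with $h(\emptyset)=0$. The function $h$ is submodular and nondecreasing, and $\phi$ is supermodular.

If $\mathcal S\cap\mathcal U$ is nonempty, it lies in $\mathcal D_i(d)$, where $d$ is its largest deadline at Rx $i$. Thus $f_v(\mathcal S\cap\mathcal U)\le h(\mathcal S)$ in all cases. For nonempty $\mathcal S$, the invariant at $v^-$ and (19) give
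$$\phi(\mathcal S)\le f_v(\mathcal S)-\Delta|\mathcal S|\le f_v(\mathcal S\cap\mathcal U)\le h(\mathcal S).$$

Lemma 3 provides a vector between $\phi$ and $h$. Let $r_v$ be its positive part. This still dominates $\phi$, and it remains below $h$ because $h$ is nondecreasing.

The lower bound proves (20) at $v$. The upper bound shows that $r_{m,v}=0$ unless $m$ is open. It also gives, for the weak receiver $i$,
$$r_v(\mathcal D_i(d))\le f_v(\mathcal D_i(d))\ \text{ for all }d,\qquad r_v(\mathcal M)\le f_v(\mathcal M).\tag{21}$$

Apply (20) at a leaf with $\mathcal S=\{m\}$, and use (17). For every $\omega\in\Omega'$ and every $m$ that arrives on it,
$$\sum_{t=1}^T r_{m,v_t}\ge\frac1n\log M_m-(T+2)\Delta.\tag{22}$$

### D. Verifying the Load Conditions

Fix $\omega\in\Omega'$, a receiver $k$, and blocks $s\le d$. Let $\mathcal S=\mathcal D_k(d)$, and define
$$B_v=\frac1nI(W_{\mathcal S};O^v|\mathbf Y_k^v)\ge0.$$
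This is the information about $W_{\mathcal S}$ that the receivers hold jointly but Rx $k$ lacks. It plays the role of the backlog.

Split $\mathcal S$ into the messages $\mathcal S_1$ that have arrived at or before $v_d$ and the rest $\mathcal S_2$. By (16), (17) and causality,
$$nB_{v_d}\le H(W_{\mathcal S_1}|\mathbf Y_k^{v_d})+I(W_{\mathcal S_2};O^{v_d},W_{\mathcal S_1})\le n\Delta.\tag{23}$$
The chain rule also gives
$$B_v-B_{v^-}=f_v(\mathcal S)-\frac1nI(W_{\mathcal S};\mathbf Y_{k,v}|\mathbf Y_k^{v^-}).\tag{24}$$

Let $U=(W_{\mathcal S},O^{v^-})$, and let $j$ be the strong receiver at $v$. The pair $(U,\mathbf X_v)$ is independent of the noise at $v$. By (18),
$$I(\mathbf X_v;\mathbf Y_{j,v}|U)=n\big(f_v(\mathcal M)-f_v(\mathcal S)\big).$$
Write $N=n\tau_t$, and let $\mathsf h$ denote differential entropy. The conditional entropy power inequality applied to (18) gives
$$e^{2\mathsf h(\mathbf Y_{k,v}|U)/N}\ge\gamma_{k,v}\,e^{2\mathsf h(\mathbf Y_{j,v}|U)/N}+(1-\gamma_{k,v})\,2\pi e,$$
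which is an identity when $k=j$. Equivalently,
$$I(\mathbf X_v;\mathbf Y_{k,v}|U)\ge n\Psi_{k,v}\big(f_v(\mathcal M)-f_v(\mathcal S)\big).$$
It follows that
$$\begin{aligned}I(W_{\mathcal S};\mathbf Y_{k,v}|\mathbf Y_k^{v^-})&\le I(U;\mathbf Y_{k,v})\\&=I(\mathbf X_v;\mathbf Y_{k,v})-I(\mathbf X_v;\mathbf Y_{k,v}|U)\\&\le nC_{k,v}-n\Psi_{k,v}\big(f_v(\mathcal M)-f_v(\mathcal S)\big).\end{aligned}\tag{25}$$

For $0\le a\le b$, put $\Lambda(a,b)=a+\Psi_{k,v}(b-a)$. Equations (24) and (25) yield
$$\Lambda\big(f_v(\mathcal S),f_v(\mathcal M)\big)\le C_{k,v}+B_v-B_{v^-}.$$
The function $\Lambda$ is nondecreasing in both arguments, because the slope of $\Psi_{k,v}$ lies in $[0,1]$. If Rx $k$ is strong, $\Lambda$ depends only on its second argument. So, whether Rx $k$ is weak or strong, (21) implies
$$L_{k,v}(d)=\Lambda\big(r_v(\mathcal S),r_v(\mathcal M)\big)\le C_{k,v}+B_v-B_{v^-}.$$
Summing along $\omega$, and using (23) and $B\ge0$, we obtain
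$$\sum_{t=s}^dL_{k,v_t}(d)\le\sum_{t=s}^dC_{k,v_t}+\Delta.\tag{26}$$

### E. Removing the Slack

Let $\gamma_0$ be the smallest positive value among the $\gamma_{k,v}$. Replace every $r_{m,v}$ by $(r_{m,v}-\Delta/\gamma_0)^+$.

Each partial derivative of the left side of (26) is either identically zero or at least $\gamma_0$. If the new left side is zero, (4) holds. Otherwise, some variable with nonzero derivative is still positive. That variable fell by the full $\Delta/\gamma_0$, so the left side fell by at least $\Delta$, and (4) holds again.

Each sum in (22) has lost at most $T\Delta/\gamma_0$. Since $\Delta=O(n^{-1/2})$, the new policy serves all of $\Omega'$ at rate $\hat R$ for a suitable $c$. Therefore $p^*(\hat R)\ge p(\Omega')\ge p_{\rm c}-\delta$. ∎

## Appendix C: Proof of Lemma 2

For each value $u$ of $V$, let $\ell_u(\mathbf y)=-\log\mathbb P[V=u|\mathbf Y=\mathbf y]$. Differentiation gives
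$$\nabla\ell_u(\mathbf y)=\mathbb E[\mu(W)|\mathbf Y=\mathbf y]-\mathbb E[\mu(W)|\mathbf Y=\mathbf y,V=u],$$
which has norm at most $2K$. The Gaussian Poincaré inequality, $\operatorname{Var}\varphi(\mathbf Z)\le\mathbb E\|\nabla\varphi(\mathbf Z)\|^2$, therefore gives
$$\operatorname{Var}\big(\ell_V(\mathbf Y)\,|\,W=w\big)\le4K^2 .$$

Let $P$ be the law of $(W,\mathbf Y)$. Let $\tilde P$ have the same marginal for $W$, but condition $\mathbf Y$ on correct decoding for each value of $W$. Each conditioning event has probability at least $\eta$. By the Cauchy–Schwarz inequality,
$$H(V|\mathbf Y)=\mathbb E_P\,\ell_V(\mathbf Y)\le\mathbb E_{\tilde P}\,\ell_V(\mathbf Y)+2K/\sqrt\eta.$$

Under $\tilde P$, the variable $V$ is a function of $\mathbf Y$. Also $P\ge\eta\tilde P$. In terms of densities, $P(V,\mathbf Y)\ge\eta\tilde P(\mathbf Y)$ therefore holds $\tilde P$-almost surely. Hence
$$\mathbb E_{\tilde P}\,\ell_V(\mathbf Y)=\mathbb E_{\tilde P}\log\frac{P(\mathbf Y)}{P(V,\mathbf Y)}\le\log\frac1\eta-D(\tilde P_{\mathbf Y}\|P_{\mathbf Y})\le\log\frac1\eta.$$
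Combining the last two displays proves the lemma. ∎
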